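\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The optimal delay of an invading pest population by regional control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An age-structured pest with constant diffusion and a logistic term spreads from a bounded set into the homogeneous habitat $\R^n$. It is harvested, regardless of age, in a moving subregion whose area and perimeter are paid for. We find the largest lasting delay of the invasion that a budget can buy. In natural units, let the budget accumulate at the rate $\kappa t^{(3\sigma-1)/2}$ per unit size of the front. For $0<\sigma<1$ the optimal delay is, to leading order,
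$$\frac{(1+3\sigma^2)^{1/3}(3\kappa)^{2/3}}{4\sigma}\,t^\sigma .$$
No strategy exceeds it in logarithmic time average, and explicit pulsating annuli achieve it at all large times. The averaged radial distribution of an optimal effort is unique. Thus the budget of a barrier zone of fixed width buys the delay $(9\kappa/4)^{2/3}t^{1/3}$, and to obtain it one must spread the effort over a distance of order $t^{2/3}$ ahead of the front. For $\sigma=0$ we find, in the same sense, the largest coefficient to which a control can raise Bramson's logarithmic delay.
\end{abstract}

\noindent
\textbf{Keywords} Regional control; age-structured population dynamics; Fisher--KPP fronts; barrier zones; logarithmic delay.

\section{Introduction}

Regional control problems ask where a limited intervention on a diffusing population should be placed (see \cite{AACM}, \cite{ACD}). L.-I.~Ani\c{t}a, S.~Ani\c{t}a, Capasso and Mo\c{s}neagu \cite{AACM} studied an age-structured pest with diffusion and logistic term in a bounded habitat. They gave eigenvalue conditions for its eradication from a fixed subregion $\omega$. They then proposed to minimize the total population plus a price for the area of $\omega$ and the length of $\partial\omega$, and derived a descent method. This method identifies neither a globally optimal subregion nor the optimal value. Here we obtain both, asymptotically for large times, in a version of the problem where the habitat is unbounded, the subregion may move, and the cost is limited by a budget.

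This is the setting of the barrier zones used to slow invasions \cite{SL}, \cite{La}. Controlled travelling profiles are studied in \cite{ALV}, \cite{BT}, \cite{BCS}. There a finite effort per unit length of the front can change its speed, for instance in the presence of an Allee effect. A logistic front is instead pulled by its leading edge, and we shall see that the same effort buys a sublinear delay. Such delays are known for prescribed environments. Without control the delay is logarithmic (Bramson \cite{Br}, G\"artner \cite{Ga}). A slowly varying diffusivity can produce a delay of order $t^{1/3}$, by a mechanism different from ours \cite{NRR}. The effect of a prescribed moving patch on the speed is analysed in \cite{GGM}. To our knowledge, the best delay over all controls of a given cost has not been determined, even in order of magnitude.

We take the system of \cite{AACM} for $x\in\R^n$, $n\ge1$, ages $a\in(0,A)$ and $t>0$:
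\begin{equation}\label{model}
\left\{\begin{array}{l}
\partial_ty+\partial_ay+\mu(a)y-d\Delta y=-\M(P(x,t))y-\chi_{\omega(t)}(x)u(x,t)y,\\[1mm]
y(x,0,t)=\int_0^A\beta(a)y(x,a,t)\,da,\\[1mm]
y(x,a,0)=y_0(x,a).
\end{array}\right.
\end{equation}
Here $P=\int_0^Ay\,da$, $d>0$, and $\mu$, $\beta$ are the mortality and fertility rates. A \emph{strategy} consists of bounded open sets $\omega(t)$ and an effort $0\le u\le L$, with $\chi_{\omega(t)}(x)$ and $u$ measurable in $(x,t)$. The constant $L>0$ is arbitrary, and we set $u=0$ outside $\omega(t)$. Our hypotheses are:
\begin{description}
\item[(H1)] $\beta\in C([0,A])$ and $\mu\in C([0,A))$ are nonnegative, and $\int_0^A\mu\,da=+\infty$;
\item[(H2)] $\M\in C^1([0,+\infty))$, $\M(0)=0$, $\M'>0$ on $(0,+\infty)$, and $\M(+\infty)=+\infty$;
\item[(H3)] $y_0\ge0$ is bounded, has bounded support, and $y_0(x,a)\int_a^A\beta$ is not zero a.e.;
\item[(H4)] with $\Pi(a)=e^{-\int_0^a\mu}$, the root $r^*$ of $\int_0^A\beta\Pi e^{-ra}da=1$ is positive.
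\end{description}
The usual fixed point argument along characteristics (cf.\ \cite{An}) gives a unique nonnegative solution that is bounded on bounded time intervals. We measure time and age in units of $1/r^*$, length in units of $\sqrt{d/r^*}$, and $P$ in units of $\M^{-1}(r^*)$. From now on, therefore,
$$d=1,\qquad r^*=1,\qquad \M(1)=1 .$$
As in the plane, we write $area$ and $length$ for the measures of dimensions $n$ and $n-1$.

The uncontrolled invasion has speed $2$. Let $B_{2t}=\{|x|<2t\}$ and $\Gamma(t)=length(\partial B_{2t})$. We define the \emph{delay} $\xi(t)$ through the total population:
\begin{equation}\label{delay}
\int_{\R^n}\int_0^Ay(x,a,t)\,da\,dx=area(B_{2t})-\Gamma(t)\,\xi(t).
\end{equation}
No symmetry is assumed, and minimizing the population amounts to maximizing $\xi$. Fix $\alpha\ge0$, $\kappa>0$ and $0\le\sigma<1$, and put
$$\nu=\frac{1+\sigma}2,\qquad s=|x|-2t .$$

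\begin{defi}
A strategy is admissible if, as $T\to+\infty$,
\begin{equation}\label{budget}
\int_0^T\big[\alpha\,length(\partial\omega(t))+L\,area(\omega(t))\big]dt
\le(1+o(1))\int_1^T\kappa\,t^{(3\sigma-1)/2}\,\Gamma(t)\,dt .
\end{equation}
\end{defi}
Taking $L$ as the price of area only fixes the monetary unit. A barrier zone of fixed width corresponds to $\sigma=1/3$.

We now describe the optimal delay $\xi^*$ and the optimal profile $U$. If $\sigma>0$, let
\begin{equation}\label{const}
R=\Big(\frac{24\kappa}{1+3\sigma^2}\Big)^{1/3},\qquad
\ell=\frac{(1+3\sigma^2)R^2}{16\sigma},\qquad \xi^*(t)=\ell\,t^\sigma,
\end{equation}
\begin{equation}\label{U}
U(\eta)=\frac{1-\sigma^2}{16}(R^2-\eta^2)+\frac{\sigma^2}{2}(R-\eta)^2,\qquad 0\le\eta\le R .
\end{equation}
We set $U=0$ for $\eta>R$ and $U=U(0)$ for $\eta<0$. Note that $\int_0^RU=\kappa$, that $\sigma R\ell=3\kappa/2$, and that $\ell$ is the constant in the abstract. If $\sigma=0$, let
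\begin{equation}\label{lambda}
\lambda=\inf_\psi\Big\{\int_0^\infty\Big(\psi'-\frac\eta4\psi\Big)^2d\eta+\kappa\|\psi\|_\infty^2\Big\},
\qquad \xi^*(t)=\Big(\lambda+\frac n2\Big)\ln t ,
\end{equation}
where $\psi$ is Lipschitz, compactly supported in $(0,+\infty)$, and $\int\psi^2=1$. In this case
\begin{equation}\label{U0}
U(\eta)=\Big(\lambda-\frac14-\frac{\eta^2}{16}\Big)\chi_{(\eta_0,\eta_1)}(\eta),
\end{equation}
with $0<\eta_0<\eta_1$ given by Lemma \ref{eigen}. In both cases we define, for $t\ge2$,
\begin{equation}\label{omega}
\omega^*(t)=\big\{x:\ s>-\xi^*(t),\quad t^{\sigma-1}U(s/t^\nu)>L(\lceil t\rceil-t)\big\},
\end{equation}
and $\omega^*(t)=\emptyset$ for $t<2$. For large $t$ this is an annulus that opens for a short while at the end of each unit of time. Finally, we write
$$\langle\phi\rangle_T=\frac1{\ln T}\int_2^T\phi(t)\frac{dt}t .$$

\begin{teo}\label{main}
Assume (H1)--(H4), and let $0\le\sigma<1$.

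(i) Every admissible strategy satisfies
$$\limsup_{T\to+\infty}\langle\xi/\xi^*\rangle_T\le1,\qquad\text{and hence}\qquad\liminf_{t\to+\infty}\xi(t)/\xi^*(t)\le1 .$$

(ii) The effort $u\equiv L$ in $\omega^*(t)$ is admissible, and it gives $\liminf_{t\to+\infty}\xi(t)/\xi^*(t)=1$. Moreover, for every $\eps>0$, all $x$ and all large $t$,
\begin{equation}\label{decay}
P(x,t)\le C_\eps\exp\Big(-\tfrac12\big[|x|-2t+(1-\eps)\xi^*(t)\big]\Big).
\end{equation}
\end{teo}

The next result shows where the effort has to be placed. Its averaged radial distribution is the measure
$$\E_T(\varphi)=\frac1{\ln T}\int_2^T\frac{t^{-\sigma-\nu}}{\Gamma(t)}\int_{\omega(t)}u(x,t)\,\varphi(s/t^\nu)\,dx\,dt .$$

\begin{teo}\label{where}
Assume (H1)--(H4), let $0<\sigma<1$, and consider an admissible strategy.

(i) If $\langle\xi/\xi^*\rangle_T\to1$, then $\E_T(\varphi)\to\int_0^RU\varphi\,d\eta$ for every bounded continuous $\varphi$ on $\R$.

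(ii) If $\omega(t)\subset\{|x|\le2t+o(t^\nu)\}$, then $\limsup_{T\to+\infty}\langle\xi/\xi^*\rangle_T\le0$.
\end{teo}

Both theorems also hold for the Fisher--KPP equation $\partial_tP-\Delta P=(1-\M(P)-u)P$ with bounded, nonnegative, nonzero data of compact support. They concern deterministic models: the optimal effort acts where the density is very small, and we make no claim about finite populations.

In Section 2 we prove Theorem \ref{main}(i) and Theorem \ref{where}. We remove the age by the separation of variables used in \cite{AACM}, apply the logarithmic transformation (as in \cite{ES}), and test the resulting inequality with a density and a flux, in the spirit of \cite{DV} and \cite{BB}. The main point is to connect, with no loss in the constant, the number of individuals missing behind the front to the effort spent far ahead of it. In Section 3 we prove Theorem \ref{main}(ii). For $\sigma=0$ the supersolution follows the Dirichlet method of Hamel, Nolen, Roquejoffre and Ryzhik \cite{HNRR}. The form of \eqref{U0} is the known one for potentials of given mass that maximize a first eigenvalue \cite{Eg}.

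\section{A bound for the delay, valid for every moving subregion}

We fix an admissible strategy. The constants $C$ and the large time $t_0$ may depend on it and on the test functions. Put
$$w(t)=t^{-1-\sigma},\qquad E(t)=\frac1{\Gamma(t)}\int u(x,t)\,dx .$$
Since $(3\sigma-1)/2=\sigma+\nu-1$ and $\nu<1$, an integration by parts in \eqref{budget} gives
\begin{equation}\label{E}
\int_2^Tt^{-\sigma-\nu}E\,dt\le(\kappa+o(1))\ln T,\qquad\int_2^{\infty}wE\,dt<+\infty .
\end{equation}
In particular $\E_T(1)\le\kappa+o(1)$.

\subsection{Reduction to one equation}

\begin{lem}\label{red}
There exist $\delta>0$ and a function $0<Y\le1$ on $\R^n\times[t_0,+\infty)$, locally in $W^{2,1}_p$ for all finite $p$, such that, uniformly in $x$, $P=(1+O(e^{-\delta t}))Y$ and
\begin{equation}\label{Y}
\partial_tY-\Delta Y=(f-u)Y,\qquad f=1-\M(Y)+O(e^{-\delta t}),
\end{equation}
\begin{equation}\label{gauss}
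Y\le Ct^{-n/2}e^{-s-s^2/(5t)}\qquad\text{for }s\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Let $S(t)$ be the semigroup of the linear age-dependent problem with rates $\beta,\mu$, without diffusion or harvesting. The function $g=\M(P)+u$ does not depend on age. Hence $y(x,\cdot,t)=S(t)v(x,\cdot,t)$, where for each $a$ the function $v$ solves $\partial_tv-\Delta v=-gv$ with initial value $y_0(\cdot,a)$.

Extend $\beta\Pi$ by zero beyond $A$. By the Sharpe--Lotka--Feller theorem (see \cite{An}, \cite{Ia}), the solution of $N=\beta\Pi+(\beta\Pi)*N$ satisfies $N(t)=c_0e^t(1+O(e^{-\delta t}))$ for some $c_0,\delta>0$. For an age profile $\phi\ge0$, the birth rate of $S(t)\phi$ is $b_\phi+N*b_\phi$, where
$$b_\phi(t)=\int_t^A\beta(a)\frac{\Pi(a)}{\Pi(a-t)}\phi(a-t)\,da\quad(t<A),\qquad b_\phi(t)=0\quad(t\ge A).$$
As $b_\phi\ge0$, we obtain for $t>2A$, with an error term independent of $\phi$,
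$$\int_0^AS(t)\phi\,da=e^t\Lambda(\phi)(1+O(e^{-\delta t})),\qquad
\Lambda(\phi)=c_0\int_0^A\Pi e^{-a}da\int_0^Ab_\phi e^{-\tau}d\tau .$$
Thus $Y_1=e^t\Lambda(v(x,\cdot,t))$ satisfies $P=(1+O(e^{-\delta t}))Y_1$ and $\partial_tY_1-\Delta Y_1=(1-g)Y_1$. (For the Fisher--KPP equation take $Y_1=P$.) By (H3) its initial value is bounded, compactly supported and nonzero. So $Y_1>0$, and comparison with the heat kernel gives \eqref{gauss} for $Y_1$.

For large $t$ we have $\partial_tY_1-\Delta Y_1\le[1-\M((1-Ce^{-\delta t})Y_1)]Y_1$. Comparison with an ordinary differential equation gives $Y_1(\cdot,t_0)\le2$ for large $t_0$. Since $\M'>0$ on $[1,2]$, the function $\bar y=1+e^{-\delta'(t-t_0)}$ is a supersolution for $t\ge t_0$ if $\delta'\in(0,\delta)$ is small and $t_0$ is large. We take $Y=Y_1/\bar y$ and rename $\delta'$ as $\delta$.
\end{proof}

Let $\rho=|x|=2t+s$ and $W=-\ln Y$, so that $\partial_tW-\Delta W+|\nabla W|^2=u-f$. A bar will denote the mean over the sphere of radius $\rho$. Define
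$$Z(s,t)=\overline W-s-\frac{n-1}2\ln\rho .$$
We use $\overline{|\nabla W|^2}\ge(\partial_\rho\overline W)^2$, $\M(Y)\le CY$ and \eqref{gauss}. In the variables $(s,t)$, for $0\le s\le t$ and $t\ge t_0$, we get
\begin{equation}\label{Z}
Z\ge0,\qquad Z_t-Z_{ss}+Z_s^2\le\bar u+C(e^{-s}+t^{-2}).
\end{equation}
Fix a smooth nonincreasing function $k(s)$, equal to $1$ for $s\le1$ and to $0$ for $s\ge2$. Then $\vartheta=-(k^2)'$ is a probability density on $[1,2]$. We set
$$\Z(t)=\int\vartheta(s)Z(s,t)\,ds\ge0 .$$

\subsection{The population missing behind the front}

\begin{lem}\label{inner}
For every $\eps>0$ and $T>t_0$,
$$\int_{t_0}^Tw\,\xi\,dt\le(1+\eps)\int_{t_0}^Tw\Big(\Z+\frac{n-1}2\ln t\Big)dt+C_\eps\Big(1+\int_{t_0}^Tw\,dt\Big).$$
\end{lem}

\begin{proof}
By \eqref{gauss}, $\int Y\,dx\le Ct^n$. Therefore $\Gamma\xi\le D+C$, where $D(t)=\int_{B_{2t}}(1-Y)\,dx$. By (H2), $1-\M(Y)\ge c(1-Y)$ with $c>0$, and \eqref{Y} gives
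$$c\int Y(1-Y)\,dx\le\frac d{dt}\int Y\,dx+\Gamma E+C .$$
We multiply by $w/\Gamma$, which is a multiple of $t^{-n-\sigma}$, and integrate by parts. With \eqref{E} this yields
\begin{equation}\label{mass}
\int_{t_0}^T\frac w\Gamma\int Y(1-Y)\,dx\,dt\le C\Big(1+\int_{t_0}^Tw\,dt\Big).
\end{equation}

The function $G=Y-1-\ln Y$ satisfies $0\le G\le W$, $\nabla G=(1-Y)\nabla W$ and
$$\partial_tG-\Delta G+|\nabla W|^2=(1-Y)(u-f).$$
Let $\G(t)=\int k(s)^2G\,dx$ and $0<b<1$. We differentiate $\G$ and add the vanishing quantity $b\int\mathrm{div}(k^2Gx/t)\,dx$. The result is
\begin{align*}
\G'={}&\frac{bn}t\G+\int\Big(2-\frac{b\rho}t\Big)\vartheta G\,dx+\int k^2(1-Y)(u-f)\,dx\\
&+\int\Big[2k\,\partial_\rho W\,(1-Y)\Big(\frac{b\rho k}{2t}-k'\Big)-k^2|\nabla W|^2\Big]dx .
\end{align*}
The last integrand is at most $(1-Y)^2(b\rho k/(2t)-k')^2$. This is at most $b^2(1-Y)$ for $s\le0$, is bounded for $0\le s\le2$, and vanishes for $s\ge2$. Also $\rho\ge2t$ on the support of $\vartheta$, and $f\ge1-CY-Ce^{-\delta t}$. Hence
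$$\G'-\frac nt\G+(1-b^2)D\le2(1-b)\int\vartheta W\,dx+\Gamma E+C\int Y(1-Y)\,dx+C\Gamma ,$$
where
$$\int\vartheta W\,dx\le\Gamma\Big(1+\frac Ct\Big)\Big(\Z+\frac{n-1}2\ln t+C\Big).$$
We multiply by $w/\Gamma$ and integrate. The terms containing $\G$ are bounded from below, because $\G\ge0$ and
$$t^{-n-\sigma}(\G'-n\G/t)\ge(t^{-n-\sigma}\G)' .$$
We then use \eqref{E} and \eqref{mass}, and divide by $1-b^2$. The main term has the coefficient $2/(1+b)$, so it suffices to take $b$ close to $1$.
\end{proof}

\subsection{The effort spent ahead of the front}

Let $m(s,t)\ge0$ be locally Lipschitz and vanish outside $0<s<t$. Let $j(s,t)$ be Lipschitz in $s$ and vanish wherever $m$ does. We multiply \eqref{Z} by $m$, integrate by parts, and use
$$mZ_s^2+m_sZ_s\ge jZ_s-\frac{(m_s-j)^2}{4m}.$$
For a.e.\ $t\ge t_0$, with all integrals taken in $s$ over $\{m>0\}$, we obtain
\begin{equation}\label{dual}
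\frac d{dt}\int mZ-\int(m_t+j_s)Z\le\int m\bar u+\int\frac{(m_s-j)^2}{4m}+C\int m\,(e^{-s}+t^{-2}).
\end{equation}

We call $F\ge0$ a \emph{test density} if, for some $R'>0$, it is positive on $[0,R')$, zero elsewhere, constant near $0^+$, nonincreasing near $R'$, and $\sqrt F$ is Lipschitz on $[0,+\infty)$. We write
$$J_F(\eta)=\nu\eta F(\eta)-\sigma\int_\eta^\infty F,\qquad h(s)=\min\{s,s^2\}.$$

\begin{lem}\label{outer}
If $0<\sigma<1$ and $F$ is a test density, then, as $T\to+\infty$,
\begin{equation}\label{key}
\sigma\,\langle\xi/t^\sigma\rangle_T\int_0^{R'}F\,d\eta\le\E_T(F)+\int_0^{R'}\frac{J_F^2}{4F}\,d\eta+o(1).
\end{equation}
\end{lem}

\begin{proof}
With $\eta=s/t^\nu$, take
$$m=t^{-\sigma-\nu}\min\{1,t^{\nu-1}h(s)\}\,F(\eta).$$
In the layer $0\le s\le t^{1-\nu}$ we have $\eta\le t^{-\sigma}$, so that $m=F(0)\,w\,h(s)$ there for large $t$. It follows that
$$\int m\,ds=t^{-\sigma}\int F-F(0)\Big(\frac{t^{-2\sigma}}2+\frac w6\Big),\qquad
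\gamma:=-\frac d{dt}\int m\,ds=\sigma w\Big(\int F+o(1)\Big).$$
Define $j=-\int_0^s(m_t+\gamma\vartheta)=\int_s^\infty(m_t+\gamma\vartheta)$. The second term in \eqref{dual} then equals $\gamma\Z$.

In the layer, $|m_t|\le Cm/t$ and $\int|m_t|\,ds\le Cwt^{-\sigma}$. Hence $|m_s|+|j|\le Cw\min\{s,1\}$ there, and the layer contributes $O(w\ln t)=o(1/t)$ to $\int(m_s-j)^2/(4m)$.

Beyond the layer, $m_t=-wt^{-\nu}(\sigma F+\nu(\eta F)')$. Thus $j=wJ_F(\eta)$, while $m_s=wt^{-\sigma}F'(\eta)$. Both $J_F^2/F$ and $F'^2/F$ are bounded, so this part contributes
$$\frac1t\int_{t^{-\sigma}}^{R'}\frac{(J_F-t^{-\sigma}F')^2}{4F}\,d\eta=\frac1t\Big(\int_0^{R'}\frac{J_F^2}{4F}\,d\eta+o(1)\Big).$$

The last term of \eqref{dual} is $O(w)$. Since $\rho\ge2t$ on the support of $m$, we also have $\int m\bar u\,ds\le t^{-\sigma-\nu}\Gamma^{-1}\int uF(\eta)\,dx$. Integrating \eqref{dual} and using $Z\ge0$, we find
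$$\frac1{\ln T}\int_{t_0}^T\gamma\Z\,dt\le\E_T(F)+\int_0^{R'}\frac{J_F^2}{4F}\,d\eta+o(1).$$
The right side is bounded, and $w\ln t$ is integrable. Lemma \ref{inner}, in which $\eps$ is arbitrary, now gives \eqref{key}.
\end{proof}

For $\sigma>0$ we introduce the polynomial
$$\zeta(\eta)=\ell-\frac{\sigma R}2\eta+\frac{\nu+\sigma}4\eta^2 .$$
A direct computation from \eqref{const} and \eqref{U} shows that, on $[0,R]$,
\begin{equation}\label{zeta}
J_{\chi_{[0,R]}}=2\zeta',\qquad\sigma\zeta-\nu\eta\zeta'+\zeta'^2=U,\qquad
\int_0^R\zeta'^2=\frac{(1+3\sigma^2)R^3}{48}=\frac\kappa2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(i) for $\sigma>0$]
Let $F_\eps$ be equal to $1$ on $[0,R]$ and to $(1-(\eta-R)/\eps)_+^2$ for $\eta>R$. Then $\E_T(F_\eps)\le\kappa+o(1)$. We have $|J_{F_\eps}|\le CF_\eps$ on $[R,R+\eps]$ and $J_{F_\eps}=2\zeta'+O(\eps)$ on $[0,R]$. Letting $T\to+\infty$ and then $\eps\to0$ in \eqref{key}, we get
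$$\sigma R\,\limsup_{T\to+\infty}\langle\xi/t^\sigma\rangle_T\le\kappa+\frac\kappa2=\sigma R\ell .$$
This is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{where}]
(i) Let $\varphi\in C_c^\infty(0,R)$, and let $X$ be the limit of $\E_T(\varphi)$ along some sequence $T\to+\infty$. For small $|\theta|$ we apply \eqref{key} to $F_\eps+\theta\varphi$ and pass to the limit as above:
$$\sigma\ell\int_0^R(1+\theta\varphi)\le\kappa+\theta X+\int_0^R\frac{(2\zeta'+\theta J_\varphi)^2}{4(1+\theta\varphi)} .$$
Equality holds at $\theta=0$, so the two sides have the same derivative there. Since $\int_0^R\zeta'J_\varphi=\int_0^R(\nu\eta\zeta'-\sigma\zeta+\sigma\ell)\varphi$, this means that
$$X=\int_0^R(\sigma\zeta-\nu\eta\zeta'+\zeta'^2)\varphi=\int_0^RU\varphi .$$
The positive measures $\E_T$ have mass at most $\kappa+o(1)$, and $\int_0^RU=\kappa$. The convergence therefore extends to all bounded continuous $\varphi$.

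(ii) Now $\E_T(F)\le\kappa F(0)+o(1)$ for every test density. Let $H(\eta)=\sqrt\eta\,(1-\eta)_+^2$, and apply \eqref{key} to $F(\eta)=H(\max\{\eta/\theta,\eps\})$, $\eta\ge0$, where $\theta>0$. As $\eps\to0$, dominated convergence gives
$$\sigma\theta\Big(\int_0^1H\Big)\limsup_{T\to+\infty}\langle\xi/t^\sigma\rangle_T\le\theta^3\int_0^1\frac{J_H^2}{4H}<+\infty .$$
We divide by $\theta$ and let $\theta\to0$.
\end{proof}

\subsection{The critical budget}

Let $\sigma=0$. For $\lambda'\ge1$ put $Q=\lambda'-\frac14-\frac{\eta^2}{16}$. Let $\psi_0$ and $\psi_1$ solve $\psi''+Q\psi=0$, with $\psi_0(0)=0$, $\psi_0'(0)=1$, and with $\psi_1$ positive near $+\infty$ and tending to $0$ there. One may take for $\psi_1$ the parabolic cylinder function $D_{2\lambda'-1}(\eta/\sqrt2)$, which depends continuously on $\lambda'$.

\begin{lem}\label{eigen}
The number $\lambda$ in \eqref{lambda} increases continuously from $1$ to $+\infty$ as $\kappa$ runs through $(0,+\infty)$. For $\lambda'=\lambda$, let $\eta_0$ be the first positive zero of $\psi_0'$ and $\eta_1$ the last zero of $\psi_1'$. Then $\eta_0<2<\eta_1$, the function \eqref{U0} is positive on $(\eta_0,\eta_1)$, and $\int U=\kappa$. Moreover, $\lambda$ is the first Dirichlet eigenvalue on $(0,+\infty)$ of
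$$\mathcal L_U=-\frac{d^2}{d\eta^2}+\frac14+\frac{\eta^2}{16}+U .$$
\end{lem}

\begin{proof}
For $\lambda'=1$ both solutions are multiples of $\eta e^{-\eta^2/8}$, and $\eta_0=\eta_1=2$. By Sturm comparison of the logarithmic derivatives, $\eta_0$ and $\eta_1$ exist for $\lambda'>1$, the first decreasing and the second increasing strictly with $\lambda'$. Where $Q\le0$, the function $\psi_1$ is positive and convex, so $\psi_1'<0$. Hence $Q>0$ on $[0,\eta_1]$. The two zeros are therefore simple and depend continuously on $\lambda'$. So $\int_{\eta_0}^{\eta_1}Q$ increases strictly and continuously from $0$ to $+\infty$.

Choose $\lambda'$ for which this integral equals $\kappa$, and let $U=Q\chi_{(\eta_0,\eta_1)}$. Let $\psi_*$ be equal to $\psi_0/\psi_0(\eta_0)$ on $[0,\eta_0]$, to $1$ on $[\eta_0,\eta_1]$, and to $\psi_1/\psi_1(\eta_1)$ afterwards. This is a positive $C^1$ eigenfunction of $\mathcal L_U$, so $\lambda'$ is the first eigenvalue. The quadratic form of $\mathcal L_U$ is $\int(\psi'-\eta\psi/4)^2+\int U\psi^2$. Since $\int U\psi^2\le\kappa\|\psi\|_\infty^2$, we get $\lambda\ge\lambda'$. For $\psi_*$ the last estimate is an equality. Using multiples of $(\psi_*-\eps)_+$ in \eqref{lambda}, we conclude that $\lambda=\lambda'$.
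\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) for $\sigma=0$]
Let $\eta=s/\sqrt t$, and let $\psi$ give a value less than $\lambda+\eps$ in \eqref{lambda}. We first use \eqref{dual} with $m=t^{-1/2}\psi^2$ and $j=\eta\psi^2/(2t)$, for which $m_t+j_s=0$. The function $I(t)=t^{-1/2}\int\psi^2Z\,ds$ satisfies
$$I'\le\|\psi\|_\infty^2t^{-1/2}E+\frac1t\int\Big(\psi'-\frac\eta4\psi\Big)^2d\eta+\frac C{t^2}.$$
By \eqref{E}, $I(t)\le(\lambda+\eps)\ln t$ for large $t$.

We next carry this bound from $s\sim\sqrt t$ to $s\sim1$. Let $\varphi(\eta)$ be equal to $1$ on an interval that starts at $0$ and contains the support of $\psi$, and then decrease linearly to $0$. Take $m=t^{-1}h(s)\varphi^2(\eta)$, whose integral is $\int\eta\varphi^2d\eta-1/(6t)$. Define $j$ by $j(0,t)=0$ and
$$m_t+j_s=t^{-3/2}\psi^2-\gamma\vartheta,\qquad\gamma=\frac1t-\frac1{6t^2}.$$
By the choice of $\gamma$, $j$ vanishes beyond the support of $m$. For $s\le2$ we have $|m_s|+|j|\le Cs/t$. For $s\ge2$,
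$$t\,(m_s-j)=(\eta\varphi^2)'-\frac12\eta^2\varphi^2+\int_\eta^\infty\psi^2 .$$
This is $O(\varphi)$, and it equals $2-\eta^2/2$ for small $\eta$. Therefore
$$\int\frac{(m_s-j)^2}{4m}\,ds=\frac1t\Big(\int_2^{\sqrt t}\frac{ds}s+O(1)\Big)=\frac{\frac12\ln t+O(1)}t ,$$
and \eqref{dual} becomes
$$\frac d{dt}\int mZ+\gamma\Z\le\frac{I+\frac12\ln t+C}t+Ct^{-1/2}E .$$
We integrate, and use $Z\ge0$, \eqref{E} and Lemma \ref{inner}. Since $\eps$ is arbitrary,
$$\int_{t_0}^T\xi\,\frac{dt}t\le\Big(\lambda+\frac12+\frac{n-1}2+o(1)\Big)\frac{(\ln T)^2}2 .$$
An integration by parts against the decreasing weight $1/\ln t$ gives $\langle\xi/\ln t\rangle_T\le\lambda+n/2+o(1)$.
\end{proof}

\section{Delaying the invasion by pulsating annuli}

In this section $u\equiv L$ in the sets \eqref{omega}. We first check that this strategy is admissible. Let $i$ be a large integer, let $t\in(i-1,i)$, and put $z=L(i-t)t^{1-\sigma}$. The set $\omega^*(t)$ is empty unless $z<\sup U$, which requires $i-t=O(i^{\sigma-1})$. In that case it is an annulus and, uniformly in $z$,
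$$area(\omega^*(t))=\Gamma(i)\,i^\nu\big(|\{\eta>0:U(\eta)>z\}|+o(1)\big),\qquad length(\partial\omega^*(t))\le C\Gamma(i).$$
On this short interval $dz/dt=-L\,i^{1-\sigma}(1+o(1))$. Since $\int_0^\infty U=\kappa$, we get
$$\int_{i-1}^iL\,area(\omega^*(t))\,dt=(\kappa+o(1))\,\Gamma(i)\,i^{\sigma+\nu-1}.$$
The length costs only $O(\Gamma(i)\,i^{\sigma-1})$. Summing over $i$ gives \eqref{budget}.

The following lemma allows us to replace the pulses by their mean.

\begin{lem}\label{pulse}
Let $\mathcal D=\{s>s_0(t),\ t>t_0\}$, with $s_0$ smooth and $s_0\ge-\xi^*$. Let $V$ be smooth in $\overline{\mathcal D}$, with
$$0\le V\le t^{\sigma-1}U(s/t^\nu),\qquad|\partial_tV|+|\nabla V|+|\Delta V|=o(t^{\sigma-1})$$
uniformly in $x$. Let $\Phi>0$ be locally Lipschitz in $\overline{\mathcal D}$, with $|\nabla\Phi|\le C\Phi$ on the support of $V$. Assume that $Y/\Phi$ is bounded at each fixed time and that, for some $c>0$, we have $\Phi\ge c$ on $s=s_0(t)$ and
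\begin{equation}\label{super}
\partial_t\Phi-\Delta\Phi-\Phi+V\Phi\ge c\,t^{\sigma-1}\Phi
\end{equation}
in the sense of distributions. Then $Y\le C\Phi$ in $\mathcal D$ for large $t$.
\end{lem}

\begin{proof}
Put $\tau=\lceil t\rceil-t$ and
$$\Theta=(V-L\tau)_+-(1-\tau)V .$$
For large $t$ we have $V<L$. Then $\Theta$ tends to zero on both sides of each integer time, so it is bounded and Lipschitz. Moreover,
$$\partial_t\Theta\le L\chi_{\{V>L\tau\}}-V+|\partial_tV|,\qquad|\nabla\Theta|\le|\nabla V|,\qquad\Delta\Theta\ge-|\Delta V| .$$
The last inequality holds in distributions, because $\Theta$ is a convex function of $V$ with slopes in $[-1,1]$. By \eqref{omega}, $L\chi_{\{V>L\tau\}}\le u$ in $\mathcal D$. Hence $\Psi=\Phi e^{-\Theta}$ satisfies
\begin{align*}
\partial_t\Psi-\Delta\Psi-(f-u)\Psi
&=e^{-\Theta}\big[\partial_t\Phi-\Delta\Phi+2\nabla\Phi\cdot\nabla\Theta\big]\\
&\qquad+\big(u-f-\partial_t\Theta+\Delta\Theta-|\nabla\Theta|^2\big)\Psi\\
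&\ge(c-o(1))\,t^{\sigma-1}\Psi\ \ge\ 0
\end{align*}
for $t\ge t_1$, if $t_1$ is large. A multiple of $\Psi$ dominates $Y$ at $t=t_1$ and, since $Y\le1$, on $s=s_0(t)$. By \eqref{gauss}, $Y\to0$ as $|x|\to+\infty$, locally uniformly in $t$. The weak maximum principle gives the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
It is enough to prove \eqref{decay} for $Y$ and small $\eps$. Indeed, integrating it and using $Y\le1$ and $\xi^*=o(t)$, we get
$$\int P\,dx\le area(B_{2t})-(1-\eps-o(1))\,\Gamma\xi^* .$$
Hence $\liminf\xi/\xi^*\ge1$, and equality follows from part (i).

\emph{The case $\sigma>0$.} We keep $\zeta$ for $\eta\le R$ and replace it by its tangent line for $\eta>R$. The function $\sigma\zeta-\nu\eta\zeta'+\zeta'^2$ vanishes at $R$, and its derivative for $\eta>R$ is $(\sigma-\nu)\nu R/2<0$. Take $s_0=-\ell t^\sigma$, so that $\eta=s/t^\nu\ge-o(1)$ in $\mathcal D$. By \eqref{zeta},
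$$\sigma\zeta-\nu\eta\zeta'+\zeta'^2\le U+o(1)\quad\text{in }\mathcal D .$$
Mollifying $(U-\sigma\eps/4)_+$, we obtain a smooth $q\ge0$ with $U-\sigma\eps/2\le q\le U$. Let
$$V=t^{\sigma-1}q(\eta),\qquad\Phi=\exp\big(-s-t^\sigma(\zeta(\eta)-\eps)\big).$$
The first derivatives of $V$ and $\Delta V$ are $O(t^{\sigma-1-\nu})$, and
$$\frac{\partial_t\Phi-\Delta\Phi-\Phi+V\Phi}\Phi=t^{\sigma-1}\big(q+\sigma\eps-\sigma\zeta+\nu\eta\zeta'-\zeta'^2\big)+O(1/t).$$
So \eqref{super} holds for large $t$. On $s=s_0$ we have $\ln\Phi=(\eps+o(1))t^\sigma\ge0$. Moreover $\partial_s\ln\Phi=-1+o(1)$ uniformly, so $Y/\Phi$ is bounded at each time by \eqref{gauss}. Lemma \ref{pulse} gives $Y\le C\Phi$. At $s_1=-(\ell-2\eps)t^\sigma$ we have $\Phi\le1$ for large $t$. Thus $Y\le Ce^{-(s-s_1)/2}$ for $s\ge s_1$, and for $s<s_1$ this bound is trivial. It is \eqref{decay}, after renaming $\eps$.

\emph{The case $\sigma=0$.} Choose $0\le q\in C_c^\infty(\eta_0,\eta_1)$, with $q<U$ on its support, so close to $U$ in $L^1$ that the first eigenvalue of $\mathcal L_q$ exceeds $\lambda-\eps$. The solution of
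$$\mathcal L_q\psi=(\lambda-\eps)\psi,\qquad\psi(0)=0,\quad\psi'(0)=1,$$
is then positive on $(0,+\infty)$ and not square integrable. Since $\psi''\ge\psi$ near $+\infty$, it is eventually increasing. We replace $\psi$ by the constant $\psi(\eta_2)$ beyond a large point $\eta_2$. The corner so created is concave, and has the right sign for \eqref{super}. Put $\phi=\psi e^{-\eta^2/8}$, so that
$$-\phi''-\frac\eta2\phi'+q\phi=e^{-\eta^2/8}\mathcal L_q\psi .$$
Let $p=\lambda+n/2-3\eps$, $z=s+p\ln t$, $\eta=z/\sqrt t$, and
$$V=q(\eta)/t,\qquad\Phi=e^{-z}\sqrt t\,\phi(\eta),\qquad\mathcal D=\{z>1,\ t>t_0\}.$$
As $\eta-s/\sqrt t\to0$, the function $V$ satisfies the hypotheses of Lemma \ref{pulse} for large $t$. Away from the corner,
$$t\,\frac{\partial_t\Phi-\Delta\Phi-\Phi+V\Phi}\Phi
=\frac{\mathcal L_q\psi}\psi+\frac12+\Big(p-\frac{(n-1)t}\rho\Big)\Big(\frac{\phi'}{\sqrt t\,\phi}-1\Big).$$
For $\eta>\eta_2$ the right side is at least $\eta^2/16-C(1+\eta)$, with $C$ independent of $\eta_2$. We fix $\eta_2$ so that this exceeds $1$. For $0<\eta<\eta_2$ the quotient $\phi'/\phi$ is bounded from below, and $p-(n-1)t/\rho$ tends uniformly to $\lambda+\frac12-3\eps>0$. There the right side is at least $2\eps-o(1)$. This proves \eqref{super}.

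On $z=1$ we have $\Phi\to e^{-1}$. The quotient $|\nabla\Phi|/\Phi$ is bounded on the support of $V$. At each time $Y/\Phi$ is bounded by \eqref{gauss}, because $1/5>1/8$. Lemma \ref{pulse} and the bound $\phi\le C\eta$ give $Y\le Cze^{-z}$ for $z>1$, which implies \eqref{decay}.
\end{proof}

\noindent{\bf Examples}

\vspace{1.5mm}

\noindent{\bf Example 1.} We return to the original units, and allow the area cost of a barrier zone of width $b$ along the front. Then $\sigma=1/3$, $\kappa=Lb/\sqrt{dr^*}$ and $U(\eta)=R(R-\eta)/9$ on $[0,R]$. The optimal delay is
$$\Big(\frac{9Lb}4\Big)^{2/3}\frac{d^{1/6}}{\sqrt{r^*}}\;t^{1/3}.$$
The mean effort decreases linearly across a band of width $(18Lbd)^{1/3}t^{2/3}$ ahead of the front. By Theorem \ref{where}(ii), the same budget spent behind the sphere $|x|=2\sqrt{dr^*}\,t$, or within $o(t^{2/3})$ of it, achieves on average no positive fraction of this delay.

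\vspace{1.5mm}

\noindent{\bf Example 2.} Let $n=1$ and $\sigma=0$, in natural units. An effort of mean size $\kappa/\sqrt t$ at each of the two fronts can raise Bramson's coefficient $3/2$ to $\lambda+1/2$, and no further. Approximating a multiple of $\eta e^{-\eta^2/8}$ in \eqref{lambda}, we find $1<\lambda\le1+2\kappa/(e\sqrt\pi)$. So $t^{-1/2}$ is the smallest order of effort that can increase this coefficient in a lasting way.

\end{document}
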